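\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\algorithmicrequire}{\textbf{Initially:}}
\renewcommand{\algorithmicensure}{\textbf{In round $t\geq 1$:}}

\title{Averaging in Rooted Dynamic Networks:\\ From Exponential to Quadratic with One Extra Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a convex combination algorithm for asymptotic consensus, each agent repeatedly moves to a weighted average of the current values of its in-neighbors. Such algorithms converge in all rooted dynamic networks, but the classical ones can take time exponential in the number~$n$ of agents. The known remedy, amortization, relays up to $n$ vectors per message, or $2d$ vectors in dimension~$d$ if the agents share a coordinate system.

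We show that relaying is not needed for polynomial convergence. We give a convex combination algorithm whose messages consist of the sender's value and one real number. It works in every inner product space and uses no identifiers, no common coordinates, and no knowledge of~$n$. Its contraction rate in rooted networks is $1-\Omega(1/n^2)$. Given an upper bound~$\Delta$ on the initial diameter, it reaches diameter~$\varepsilon$ in $O\big(n^2\log\frac{n\Delta}{\varepsilon}\big)$ rounds. In every dimension $d\geq2$, the order~$n^2$ is optimal among anonymous coordinate-free convex combination algorithms, whatever additional data they store or send. Without additional data, such algorithms need $2^{\Omega(n)}$ rounds if their update rule commutes with similarities.
\end{abstract}

\section{Introduction}

In asymptotic consensus, a set of agents have to make their values converge to a common point in the convex hull of the initial values. The standard method is averaging: in each round, an agent replaces its value by a convex combination of the current values of the agents it hears~\cite{Mor05,CMA08}. Averaging needs neither identifiers nor knowledge of the network, and a message carries a single vector. It also tolerates very unstable communication. Charron-Bost, F\"ugger, and Nowak~\cite{CBFN15} proved that asymptotic consensus is solvable in a network model exactly if each of its graphs is \emph{rooted}, i.e., contains a directed spanning tree, and that averaging suffices in all these models.

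The weakness of averaging is its speed. With doubly stochastic weights, which agents can compute in bidirectional networks, $O(n^2)$ rounds per halving of the error suffice~\cite{NOOT09}. In directed networks, the convergence time of the usual rules can be exponential in~$n$~\cite{OT09,CBFN15}.

Fast averaging algorithms are known for \emph{non-split} networks, in which any two agents have a common in-neighbor in every round. On the real line, the MidPoint algorithm~\cite{CBFN16} has contraction rate~$1/2$, which is optimal for $n\geq3$~\cite{FNS18}. F\"ugger and Nowak~\cite{FN18} obtained the first rates that depend on neither~$n$ nor the dimension, with their algorithms MidExtremes and ApproachExtreme. Their constant has since been improved in the Byzantine setting by Melnyk~\cite{Mel26}, who uses smallest enclosing balls. Further contraction bounds for dynamic networks appear in~\cite{BMS26}.

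Results for non-split networks are carried over to rooted networks by \emph{amortization}~\cite{CBFN16}. The agents relay values for $n-1$ rounds, which simulates one non-split round, and only then update. This requires a bound on~$n$, and it is no longer averaging over the neighbors' current values. On the real line the relaying is cheap, since only the minimum and the maximum matter. In higher dimensions it is not. The amortized ExtremePoint algorithm~\cite{CBFN16b} relays $2d$ vectors and needs a common coordinate system. The amortized algorithms of~\cite{FN18} have dimension-free rates, but relay up to~$n$ vectors per message.

This leaves open whether averaging itself can be fast in all rooted networks, independently of the dimension.

\subsection{Contribution}

We show that it can, and we determine the optimal order of the rate for anonymous agents without common coordinates.

Our algorithm, MaxVariance, attaches one nonnegative number to each value. The pair is read as the mean and the variance of a distribution. An agent mixes two of the distributions it receives so as to make the variance large, and then forgets a small part of the variance. We prove the following.

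\begin{itemize}
\item If every $K$ consecutive rounds together are non-split, the values converge at rate $1-\Omega(1/K^2)$ in any inner product space (Theorem~\ref{thm:main}). The agents know neither~$K$ nor~$n$. The same algorithm therefore has a constant rate in non-split networks and rate $1-\Omega(1/n^2)$ in rooted networks.
\item If a bound on~$K$ is known, the update rule can be made time-invariant, and it then converges from any state (Theorem~\ref{thm:fixed}).
\item In dimension at least two, no anonymous coordinate-free convex combination algorithm has a rate better than $\cos(\pi/n)$ in rooted networks, even with unbounded memory and messages (Theorem~\ref{thm:ring}).
\item If the extra number is removed, anonymous convex combination rules that commute with similarities need exponential time, even on the real line (Theorem~\ref{thm:exp}). The bound applies to MidPoint, MidExtremes, and ApproachExtreme.
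\end{itemize}

To our knowledge, MaxVariance is the first coordinate-free convex combination algorithm with polynomial convergence time in rooted networks, in any dimension $d\geq2$. Table~\ref{tab:sum} compares it with earlier algorithms. Amortized MidExtremes remains faster when only rounds are counted, and we do not improve the known constants for non-split networks.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & MidExtremes & amortized & amortized & MaxVariance\\
 & \cite{FN18} & MidExtremes \cite{FN18} & ExtremePoint \cite{CBFN16b} & \\
\hline
rounds per halving & $2^{\Omega(n)}$\,* & $O(n)$ & $O(nd)$ & $\Theta(n^2)$\,*\\
message & 1 vector & $n$ vectors & $2d$ vectors & 1 vector, 1 number\\
convex combination & yes & no & no & yes\\
coordinate-free & yes & yes & no & yes\\
needs bound on $n$ & no & yes & yes & no\\
\hline
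\end{tabular}
\caption{Algorithms in rooted networks, for $d\geq 2$. Bounds marked with * are proved here. The exponential bound concerns the first halving of the diameter; the others are long-run averages.}
\label{tab:sum}
\end{table}

Some ingredients are classical. Maximizing the variance of a mixture is the dual of the smallest enclosing ball problem, and our mixing step is a Frank--Wolfe type step with exact line search for this dual~\cite{Yil08,Cla10}. Regular polygons are a standard slow instance in robot gathering~\cite{DKL11}. Theorem~\ref{thm:exp} extends the exponential examples for linear rules cited above. The new part is to carry the variance from round to round and to discount it. It then records how far a value has moved along any long communication path, with a loss that is linear in the length of the path.

\section{Model and Problem}

Values lie in a real inner product space~$V$ of finite or infinite dimension. For $y\in V^n$ we write $\Delta(y)=\max_{i,k}\norm{y_i-y_k}$.

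\subsection{Dynamic Network Model}

We use the round model of~\cite{CBFN15,FN18}, with $n\geq2$ agents. A \emph{communication pattern} is a sequence $G_1,G_2,\dots$ of directed graphs on the agents, each with all self-loops. In round~$t$, every agent broadcasts a message. Agent~$i$ receives the messages of its in-neighbors $\In_i(t)$ in~$G_t$ and updates its state. The state contains a value $y_i\in V$. For a variable~$z$, we write $z_i(t)$ for its content at agent~$i$ after round~$t$.

Let $K\geq1$ be an integer. A pattern is \emph{$K$-non-split} if, for all $t\geq K$, any two agents have a common ancestor $K$ rounds before round~$t$. Here $z$ is such an ancestor of~$i$ if there are agents $z=j_0,j_1,\dots,j_K=i$ with
\[
j_{s-1}\in\In_{j_s}(t-K+s)\qquad(1\leq s\leq K).
\]
The case $K=1$ is that of non-split graphs. A pattern is \emph{rooted} if all its graphs are rooted. We use one known result: \emph{every rooted pattern is $(n-1)$-non-split}~\cite{CBFN15}.

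An algorithm is a \emph{convex combination algorithm} if $y_i(t)$ always lies in the convex hull of $\{y_j(t-1): j\in\In_i(t)\}$. States and messages may contain other data, which may be used to choose the coefficients.

An algorithm is \emph{anonymous and coordinate-free} if it runs in the following setting. All agents execute the same deterministic program, without identifiers, on the multiset of received messages. Each agent perceives all points in its own coordinate system, which is an arbitrary isometry of~$V$. Agents may count rounds. Guarantees must hold for all choices of the coordinate systems.

\subsection{Problem Formulation}

An algorithm solves \emph{asymptotic consensus} for a set of patterns if, in each execution with one of these patterns, all sequences $y_i(t)$ converge to the same point in the convex hull of the initial values. For a convex combination algorithm, the convex hulls of the current values form a decreasing sequence of compact sets. It thus suffices to show that $\Delta(y(t))\to0$.

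In \emph{approximate consensus}, agents decide once, on points of the initial convex hull that are within~$\varepsilon$ of each other. If bounds on~$K$ and on the initial diameter are known, our algorithm solves this problem by deciding on~$y_i$ after the number of rounds given below.

\subsection{Performance Metrics}

The \emph{convergence rate} of an execution is $\limsup_{t\to\infty}\Delta(y(t))^{1/t}$. Its \emph{convergence time} $T(\varepsilon)$ is the first round from which on $\Delta(y(t))\leq\varepsilon$.

The \emph{contraction rate}~\cite{FNS18} is defined like the convergence rate, using the diameter of the set of limits that are still reachable after round~$t$. For a convex combination algorithm that solves asymptotic consensus in the model of all rooted graphs, the two rates are equal. Indeed, all reachable limits lie in the convex hull of the current values. Conversely, each $y_i(t)$ is a reachable limit, because from round $t+1$ on, agent~$i$ may be a root that hears no other agent.

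\section{The Algorithm}

MaxVariance is shown in Algorithm~\ref{alg}. Agent~$i$ stores its value~$y_i$ and a number $w_i\geq0$. Among the received pairs, it takes one with the largest number, $(y_a,w_a)$. Mixing a distribution with mean~$y_a$ and variance~$w_a$ with one that has mean~$y_j$ and variance~$w_j$, in proportions $1-\lambda$ and~$\lambda$, gives the variance
\[
(1-\lambda)w_a+\lambda w_j+\lambda(1-\lambda)\norm{y_j-y_a}^2 .
\]
Lines 4 and~5 choose $\lambda$ and~$j$ to maximize this expression. The agent moves to the mean of the mixture and keeps its variance~$v_i$, reduced by a \emph{discount} $\beta\geq0$. The distributions serve only as intuition and are never stored.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE
\STATE $y_i$ is the initial value, and $w_i\gets0$
\ENSURE
\STATE broadcast $(y_i,w_i)$ and receive $(y_j,w_j)$ for $j\in\In_i(t)$
\STATE $a\gets\argmax_j w_j$
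\STATE $\displaystyle\lambda_j\gets\max\Big\{0,\ \frac12-\frac{w_a-w_j}{2\norm{y_j-y_a}^2}\Big\}$ for each $j$, with $\lambda_j\gets0$ if $y_j=y_a$
\STATE $b\gets\argmax_j\lambda_j\norm{y_j-y_a}$
\STATE $v_i\gets w_a+\lambda_b^2\norm{y_b-y_a}^2$
\STATE $y_i\gets(1-\lambda_b)\,y_a+\lambda_b\,y_b$
\STATE $w_i\gets e^{-\beta}v_i$, with $w_i\gets 0$ if $v_i=0$
\end{algorithmic}
\caption{MaxVariance for agent $i$. Ties are broken arbitrarily.}
\label{alg}
\end{algorithm}

This is a convex combination algorithm. It uses only distances and affine combinations, so it is anonymous and coordinate-free. In~$\IR^d$ it takes $O(nd)$ scalar operations per agent and round.

It remains to choose the discount. Without a discount, an agent with a large number~$w$ could ignore a root forever. With too large a discount, the variance is forgotten before it has crossed the network. The right order is~$1/K$, and the agents can estimate it from the speed at which the variance decays.

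\begin{thm}\label{thm:main}
Fix any $U>0$, and let agent~$i$ use in round~$t$ the discount
\[
\beta=\sqrt{\frac{\ln(2+U^2/v_i)}{t}}\enspace.
\]
There is an absolute constant $c>0$ such that, in every inner product space and every $K$-non-split pattern, MaxVariance solves asymptotic consensus with convergence rate at most $e^{-c/K^2}$. If $\Delta(y(0))\leq U$, then
\[
T(\varepsilon)=O\Big(K^2\log\frac{2KU}{\varepsilon}\Big)\qquad\text{for all }0<\varepsilon\leq U .
\]
In rooted patterns, these bounds hold with $K=n-1$.
\end{thm}

If $K$ is known, the agents need no round counter, and the initial state is immaterial.

\begin{thm}\label{thm:fixed}
Suppose that all discounts lie in $[\frac1{2K},\frac1K]$, and let the initial numbers $w_i(0)\geq0$ be arbitrary. In every inner product space and every $K$-non-split pattern, for all $t\geq K-1$,
\[
\Delta(y(t))^2\leq\Big(\Delta(y(0))^2+2\max_iw_i(0)\Big)\exp\Big(-\frac{t-K+1}{800K^2}\Big).
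\]
\end{thm}

The freedom in the discount allows every nonzero~$w_i$ to be an integer power of $e^{1/(2K)}$, so that only its exponent has to be sent.

With identifiers, the coefficients can be made independent of the data. This gives a linear averaging algorithm that needs no inner product.

\begin{cor}\label{cor:linear}
For agents with unique identifiers, there is a convex combination algorithm whose coefficients depend only on the identifiers and the communication pattern, with the following property. In every normed space and every rooted pattern, $T(\varepsilon)=O\big(n^2\log\frac{n\Delta}{\varepsilon}\big)$ for $0<\varepsilon\leq\Delta=\Delta(y(0))$. A message holds one vector and $O(n)$ numbers and identifiers.
\end{cor}

The next theorem shows that the quadratic dependence in Theorems~\ref{thm:main} and~\ref{thm:fixed} is optimal in their setting. It allows the agents to know $n$, $K$, $\Delta$, and~$\varepsilon$.

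\begin{thm}\label{thm:ring}
Let $\dim V\geq2$ and $n\geq3$. Every anonymous coordinate-free convex combination algorithm has, for each $\Delta>0$, an execution with a rooted pattern and initial diameter~$\Delta$ in which
\[
\Delta(y(t))\geq\Delta\cos^t(\pi/n)\quad\text{for all }t,
\qquad\text{and hence}\qquad
T(\varepsilon)\geq\frac{n^2}{\pi^2}\ln\frac\Delta\varepsilon .
\]
For $n=2K+1$, the pattern is $K$-non-split.
\end{thm}

For this class of algorithms, with $\Delta$ known and $\varepsilon\leq\Delta/n$, the optimal convergence time in rooted networks is therefore $\Theta(n^2\log\frac\Delta\varepsilon)$ in every dimension from two to infinity.

The real line is a true exception. Amortized MidPoint~\cite{CBFN16} needs only $n-1$ rounds per halving, and it can be run as a convex combination algorithm by representing the relayed interval by its center and radius. The center of the smallest interval containing several intervals lies in the convex hull of their centers.

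Finally, we consider algorithms without the extra number. Call an algorithm \emph{proportional} if an agent that hears no other agent keeps its value, and an agent~$i$ that hears exactly one other agent~$j$ in round~$t$ moves to $(1-\alpha_t)y_i+\alpha_ty_j$. Here $\alpha_t\in[0,1]$ may depend only on $t$ and~$n$. MidPoint, MidExtremes, and ApproachExtreme are proportional, with $\alpha_t=1/2$.

More generally, suppose that an anonymous convex combination algorithm computes the new value from the own and the received values alone, by a rule that may depend on $t$ and~$n$ and that commutes with all similarities of~$V$. Then it is proportional, because similarities act transitively on ordered pairs of distinct points.

\begin{thm}\label{thm:exp}
Let $\dim V\geq1$ and $n\geq4$. Every proportional algorithm has an execution with a rooted pattern and initial diameter~$1$ in which $T(1/2)\geq2^{\lfloor n/2\rfloor-2}$.
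\end{thm}

MaxVariance with the constant discount $1/(n-1)$ also commutes with similarities, up to tie-breaking, when $w$ is scaled as a squared length. The exponential gap between Theorems~\ref{thm:fixed} and~\ref{thm:exp} is thus due to the one extra number.

\section{Performance Bounds}

We first analyze a single update, then a window of $K$ rounds, and then the two choices of the discount. The lower bounds come last. We do not optimize constants.

\subsection{A Single Update}

We need two properties of the update. The first says that it preserves expected squared distances. The second says that the variance gained over \emph{any} in-neighbor pays for the squared distance to it, even if that neighbor received coefficient zero.

\begin{lem}\label{lem:step}
Let an agent receive the pairs $(y_j,w_j)$, $j\in J$, and compute $v'$ and~$y'$ in lines 6 and~7.
\begin{enumerate}
\item[(a)] There is a probability vector $(\mu_j)_{j\in J}$ such that, for all $z\in V$,
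\[
\norm{y'-z}^2+v'=\sum_{j\in J}\mu_j\big(\norm{y_j-z}^2+w_j\big).
\]
\item[(b)] For all $j\in J$, we have $v'\geq w_j+\frac19\norm{y'-y_j}^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Put $\lambda=\lambda_b$ and $\ell=\norm{y_b-y_a}$. Expanding the inner products gives
\[
(1-\lambda)\norm{y_a-z}^2+\lambda\norm{y_b-z}^2=\norm{y'-z}^2+\lambda(1-\lambda)\ell^2 .
\]
By line~4, either $\lambda=0$ or $w_a-w_b=(1-2\lambda)\ell^2$. In both cases,
\[
(1-\lambda)w_a+\lambda w_b+\lambda(1-\lambda)\ell^2=w_a+\lambda^2\ell^2=v' .
\]
So we can take for $\mu$ the mass $1-\lambda$ at~$a$ plus the mass~$\lambda$ at~$b$.

(b) Put $r=\lambda\ell=\norm{y'-y_a}$, $\delta=\norm{y_j-y_a}$, and $g=w_a-w_j\geq0$. Then $v'-w_j=g+r^2$. If $\delta>0$, the choice of~$b$ gives
\[
r\geq\lambda_j\delta\geq\frac{\delta^2-g}{2\delta}.
\]
Hence $\delta^2-2r\delta\leq g$, which also holds for $\delta=0$. It follows that both $(\delta-r)^2$ and $r^2$ are at most $v'-w_j$. Therefore
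\[
\norm{y'-y_j}\leq\delta+r=(\delta-r)+2r\leq3\sqrt{v'-w_j}.\qedhere
\]
\end{proof}

Our potential function is
\[
P(t)=\max_{i,k}\Big(\norm{y_i(t)-y_k(t)}^2+w_i(t)+w_k(t)\Big),
\]
where $i=k$ is allowed. We have $\Delta(y(t))^2\leq P(t)$, with equality at $t=0$ if all $w_i(0)$ are zero.

\begin{lem}\label{lem:mono}
For all $t\geq1$ and all agents $i$ and~$k$,
\[
\norm{y_i(t)-y_k(t)}^2+v_i(t)+v_k(t)\leq P(t-1).
\]
In particular, $P$ is nonincreasing and $v_i(t)\leq P(t-1)/2$.
\end{lem}

\begin{proof}
Let $\mu$ and~$\nu$ be the probability vectors of Lemma~\ref{lem:step}(a) for agents $i$ and~$k$ in round~$t$. Apply the identity first for agent~$i$ with $z=y_k(t)$, and then for agent~$k$ with $z=y_j(t-1)$, for each $j\in\In_i(t)$. This shows that the left-hand side equals
\[
\sum_{j,l}\mu_j\nu_l\Big(\norm{y_j(t-1)-y_l(t-1)}^2+w_j(t-1)+w_l(t-1)\Big),
\]
which is at most $P(t-1)$. The last two claims follow from $w_i(t)\leq v_i(t)$ and from the case $i=k$.
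\end{proof}

\subsection{A Window of $K$ Rounds}

The next lemma is the core of the analysis. If two agents are far apart, then one of them is far from their common ancestor. The path from the ancestor covers this distance in $K$ steps, and by Lemma~\ref{lem:step}(b) it gains variance at each step. So the two agents hold a variance of at least order $1/K$ times their squared distance. Discounting this variance lowers the potential. The argument never needs a lower bound on the coefficient of the ancestor's value, which is where exponential factors arise in the classical analysis.

\begin{lem}\label{lem:window}
Consider a $K$-non-split pattern. Let $t\geq K$, $p\geq P(t-1)$, and $\sigma\in[0,1]$. Suppose that, for all agents~$j$,
\begin{enumerate}
\item[(i)] $w_j(s)\geq e^{-1/K}v_j(s)$ whenever $t-K<s<t$ and $v_j(s)\geq p/(200K^2)$, and
\item[(ii)] $w_j(t)\leq(1-\sigma)v_j(t)$.
\end{enumerate}
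Then $P(t)\leq\big(1-\frac{\sigma}{200K}\big)p$.
\end{lem}

\begin{proof}
Put $u=p/(200K^2)$. Fix agents $i$ and~$k$, possibly equal. Let $z$ be a common ancestor, and let $z=j_0,\dots,j_K=i$ be the corresponding path to~$i$. Write $y^{(s)}$, $v^{(s)}$, and~$w^{(s)}$ for the variables of agent~$j_s$ after round $t-K+s$, and put $\delta_s=\norm{y^{(s)}-y^{(s-1)}}$.

Lemma~\ref{lem:step}(b) gives
\[
v^{(s)}\geq w^{(s-1)}+\delta_s^2/9\qquad(1\leq s\leq K).
\]
Moreover, $w^{(0)}\geq0$ and
\[
w^{(s)}\geq e^{-1/K}v^{(s)}-u\qquad(1\leq s<K).
\]
The latter follows from~(i) if $v^{(s)}\geq u$, and otherwise its right-hand side is negative. Combining these inequalities along the path, we get
\[
v_i(t)=v^{(K)}\geq\frac19\sum_{s=1}^Ke^{-(K-s)/K}\delta_s^2-Ku\geq\frac1{9e}\sum_{s=1}^K\delta_s^2-Ku .
\]
By the triangle and Cauchy--Schwarz inequalities,
\[
\norm{y_i(t)-y_z(t-K)}^2\leq K\sum_{s=1}^K\delta_s^2\leq9eK\big(v_i(t)+Ku\big).
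\]
The same holds for~$k$. With $S=v_i(t)+v_k(t)$ and $18e<49$, we obtain
\begin{equation}\label{eq:far}
\norm{y_i(t)-y_k(t)}^2\leq18eK(S+2Ku)\leq49KS+p/2 .
\end{equation}

Now let $X=\norm{y_i(t)-y_k(t)}^2+w_i(t)+w_k(t)$. If $S\geq p/(200K)$, then (ii) and Lemma~\ref{lem:mono} give
\[
X\leq p-\sigma S\leq\Big(1-\frac{\sigma}{200K}\Big)p .
\]
Otherwise, \eqref{eq:far} gives $X\leq50KS+p/2\leq3p/4$, which is at most the same bound. Maximizing over $i$ and~$k$ proves the lemma.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Condition~(i) of Lemma~\ref{lem:window} holds because all discounts are at most~$1/K$. Since $e^{-x}\leq1-x/2$ on $[0,1]$, condition~(ii) holds with $\sigma=1/(4K)$. Thus $P(t)\leq\big(1-\frac1{800K^2}\big)P(t-1)$ for all $t\geq K$. The claim follows from
\[
P(K-1)\leq P(0)\leq\Delta(y(0))^2+2\max_iw_i(0).\qedhere
\]
\end{proof}

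For the adaptive discount, we compare $P$ with a decreasing barrier. Variances that are not negligible relative to the barrier are discounted by at most~$1/K$. All variances lie below the barrier, so they are discounted enough for $P$ to keep up with it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By rescaling, we may assume $U=1$. Put $t_1=\lceil8K^2\ln(15K)\rceil$, and note that $t_1\geq2K$.

\smallskip\noindent
\emph{Step 1: Condition~(i) of Lemma~\ref{lem:window} holds if $t>t_1$ and $p\geq e^{-t/(4K^2)}$.}
Let $t-K<s<t$ and $v_j(s)\geq p/(200K^2)$. Then $s\geq t/2$ and
\[
2+\frac1{v_j(s)}\leq2+200K^2e^{t/(4K^2)}\leq(15K)^2e^{t/(4K^2)} .
\]
Hence
\[
\ln\Big(2+\frac1{v_j(s)}\Big)\leq2\ln(15K)+\frac t{4K^2}\leq\frac t{2K^2}\leq\frac s{K^2},
\]
so the discount of agent~$j$ in round~$s$ is at most~$1/K$.

\smallskip\noindent
\emph{Step 2: There is a round $\tau\geq t_1$ with $P(\tau)\leq1$.}
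If $\Delta(y(0))\leq1$, we take $\tau=t_1$, since $P$ is nonincreasing. In general, suppose that $P(t)>1$ for all $t\geq t_1$. Every discount in round~$t$ is at least $\sqrt{(\ln2)/t}$. By Step~1, Lemma~\ref{lem:window} then applies in each round $t>t_1$, with $p=P(t-1)$ and $\sigma=\frac12\sqrt{(\ln2)/t}$. These values of~$\sigma$ have a divergent sum. So $P(t)\to0$, a contradiction.

\smallskip\noindent
\emph{Step 3: The barrier.}
Put $\gamma=(400K)^{-2}$ and $L(t)=\gamma(\sqrt t-\sqrt\tau)^2$. We show by induction that
\begin{equation}\label{eq:barrier}
P(t)\leq e^{-L(t)}\qquad(t\geq\tau).
\end{equation}
The case $t=\tau$ is Step~2. Let $t>\tau$, and put
\[
p=e^{-L(t-1)},\qquad x=\sqrt{L(t)/t}=\sqrt\gamma\,\big(1-\sqrt{\tau/t}\big)\in[0,\sqrt\gamma\,].
\]
By the induction hypothesis, $p\geq P(t-1)$. Since $L(t-1)\leq\gamma t\leq t/(4K^2)$, condition~(i) holds by Step~1.

The derivative $L'(t)=\gamma(1-\sqrt{\tau/t})$ is increasing. Hence
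\begin{equation}\label{eq:increment}
L(t)-L(t-1)\leq L'(t)=\sqrt\gamma\,x\leq\gamma\leq\ln2 .
\end{equation}
By Lemma~\ref{lem:mono} and~\eqref{eq:increment}, every agent has $v_j(t)\leq p/2\leq e^{-L(t)}$. If $v_j(t)>0$, its discount is therefore at least $\sqrt{L(t)/t}=x$. So condition~(ii) holds with $\sigma=x/2$. Lemma~\ref{lem:window} and~\eqref{eq:increment} now give
\[
P(t)\leq p\,e^{-x/(400K)}=e^{-L(t-1)-\sqrt\gamma\,x}\leq e^{-L(t)},
\]
which proves~\eqref{eq:barrier}.

\smallskip
We conclude that $\Delta(y(t))\leq e^{-L(t)/2}$ for $t\geq\tau$. As $L(t)/t\to\gamma$, the convergence rate is at most $e^{-\gamma/2}$. If $\Delta(y(0))\leq1$, then $\tau=t_1$ and
\[
T(\varepsilon)\leq\Big\lceil\Big(\sqrt{t_1}+400K\sqrt{2\ln(1/\varepsilon)}\Big)^2\Big\rceil=O\Big(K^2\log\frac{2K}\varepsilon\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Consider the finitely supported real functions on the set of possible identifiers, with the $\ell_2$ inner product. The agents run MaxVariance on auxiliary values~$\pi_i$ in this space, where $\pi_i(0)$ is the indicator function of the identifier of~$i$. They use the discount of Theorem~\ref{thm:main} with $U=\sqrt2$ and break ties by identifiers. In each round, they apply the coefficients of line~7 to their actual values as well.

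By induction, $\pi_i(t)$ is a probability vector and $y_i(t)=\sum_j\pi_i(t)_j\,y_j(0)$. The positive and the negative part of $\pi_i(t)-\pi_k(t)$ have the same mass. Hence
\[
\norm{y_i(t)-y_k(t)}\leq\frac\Delta2\norm{\pi_i(t)-\pi_k(t)}_1\leq\frac{\Delta\sqrt n}2\norm{\pi_i(t)-\pi_k(t)}_2 .
\]
Now apply Theorem~\ref{thm:main} with $K=n-1$ and precision $\varepsilon/(\Delta\sqrt n)$.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
Index the agents modulo~$n$, and let $\In_i(t)=\{i-1,i\}$ in all rounds. This directed cycle is rooted. The ancestors of an agent $K$ rounds back form an arc of $K+1$ agents, and for $n=2K+1$ any two such arcs intersect.

Fix a two-dimensional subspace~$W$ of~$V$. Let $R$ be the rotation of~$W$ by $2\pi/n$, extended by the identity on~$W^\perp$. Give agent~$i$ the initial value $R^iq$, where $q\in W$ is scaled to make the diameter~$\Delta$. Let agent~$i$ perceive each point~$y$ as $R^{-i}y$.

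In their own coordinates, all agents start in the same state. The change of coordinates from agent $i-1$ to agent~$i$ does not depend on~$i$. By induction, all agents therefore receive the same messages and have the same state, in their own coordinates, in every round. Thus $y_i(t)=R^iy_0(t)$. The values remain in~$W$ and form a regular polygon, whose diameter is proportional to $\norm{y_0(t)}$.

The point $y_0(t)$ lies on the segment from $y_0(t-1)$ to $R^{-1}y_0(t-1)$. This segment has distance $\cos(\pi/n)\norm{y_0(t-1)}$ from the origin, which proves the first bound. The second follows from $-\ln\cos x\leq x^2$ on $[0,\pi/3]$, obtained by integrating $\tan x\leq2x$.
\end{proof}

For the exponential bound, the influence of the root is routed down a ladder and is halved on each rung.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
We work on a line in~$V$, identified with~$\IR$. Put $m=\lfloor n/2\rfloor-1$. Designate a \emph{root}, a \emph{bottom} agent~$o$, and $m$ disjoint pairs of further agents, called \emph{levels} $1,\dots,m$. The root starts with the value~$1$ and all other agents with~$0$.

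At the start of each round, call an agent with the smaller value in its level \emph{active}, and the other one \emph{passive}. The root hears no other agent. Every other agent hears exactly one other agent:
\begin{itemize}
\item The active agent of level~$m$ hears the root.
\item The active agent of level $\ell<m$ hears the active agent of level $\ell+1$.
\item Agent~$o$ hears the active agent of level~$1$.
\item All remaining agents hear~$o$.
\end{itemize}
This graph is rooted, and the value of the root stays~$1$.

Let $s_\ell(t)$ be the sum of the two values in level~$\ell$, and put $h_t=t\,2^{-m}$. We claim that
\[
y_o(t)\leq h_t\qquad\text{and}\qquad s_\ell(t)\leq2h_t+2^{\ell-m}\quad(1\leq\ell\leq m).
\]
This holds for $t=0$. Assume it for~$t$. In round $t+1$, the active agent of level~$\ell$ sends a value of at most $h_t+2^{\ell-1-m}$. Taking $\ell=1$ gives $y_o(t+1)\leq h_t+2^{-m}=h_{t+1}$.

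The active agent of level~$\ell$ hears from its parent a value of at most $h_t+2^{\ell-m}$. This includes $\ell=m$, where the parent is the root. The passive agent hears from~$o$ a value of at most~$h_t$. With $\alpha=\alpha_{t+1}$, we get
\[
s_\ell(t+1)\leq(1-\alpha)s_\ell(t)+\alpha\big(2h_t+2^{\ell-m}\big)\leq2h_{t+1}+2^{\ell-m},
\]
which proves the claim. Hence $\Delta(y(t))\geq1-t\,2^{-m}>1/2$ for all $t<2^{m-1}$.
\end{proof}

\section{Conclusion}

Exponential convergence time is not inherent in averaging over rooted dynamic networks. One extra number per message reduces it to $O(n^2)$ rounds per halving in the long run, in every inner product space and without identifiers, common coordinates, or knowledge of~$n$. For anonymous coordinate-free convex combination algorithms in dimension at least two, no amount of further information improves this order.

The quadratic lower bound does not cover algorithms that relay values, or that break symmetry by identifiers or coordinates. We do not know whether such algorithms can reach $O(n)$ rounds per halving, independently of the dimension, while storing and sending only a constant number of vectors.

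\end{document}
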